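\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\gauss}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Sur}{Sur}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Li}{Li}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

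\title{A Markov chain and a Cohen--Lenstra law for Hecke algebras\\ under level raising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lvov showed that the cokernels of the corners of a Haar random matrix form a reversible Markov chain. We construct a non-linear version of this chain, whose states are rings, and prove that it governs congruences between modular forms. Let $p\ge7$, and let $\bar\rho:G_\Q\to GL_2(\F_p)$ be surjective and finite flat at $p$, with cyclotomic determinant and squarefree conductor $N$. Let $Q$ run, in order of size, over squarefree products of level-raising primes $q\not\equiv\pm1 \pmod p$. We show that the new weight two Hecke algebra of level $NQ$ at $\bar\rho$ has a limiting distribution. It gives a reduced finite flat local complete intersection $A$ with residue field $\F_p$ a mass proportional to $1/(|\Aut A|\,|\Omega_{A/\Z_p}|)$. In the limit, adding one more such prime to the level is one step of the chain. We prove a similar theorem for two-dimensional deformation rings over number fields, assuming large residual and cyclotomic images and smooth local conditions. No unproved conjecture is used.
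\end{abstract}

\section{Introduction}

The simplest way to enlarge a system of linear equations is to add one unknown and one equation. We will do this to non-linear systems, and show that the resulting random process occurs in arithmetic.

\paragraph{Random matrices} Lvov \cite{Lvov} proves that over any pro-finite local ring, the cokernels of the $n\times(n+u)$ corners of an infinite Haar random matrix form a reversible Markov chain. Over $\Z_p$, with $u=0$, the stationary measure is the Cohen--Lenstra measure \cite{Lvov24}, which gives a finite abelian $p$-group $G$ the mass $\eta/|\Aut G|$, where
\[
\eta=\prod_{i\ge1}(1-p^{-i}).
\]

\paragraph{Hecke algebras} Let $p\ge 7$. Let $\bar\rho:G_\Q\to GL_2(\F_p)$ be surjective and finite flat at $p$, with cyclotomic determinant and squarefree conductor $N$. An example is the $7$-torsion of $X_0(11)$. A prime $q\nmid Np$ is \emph{nice} if
\[
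q\not\equiv\pm1 \quad\text{and}\quad \tr\bar\rho(\mathrm{Frob}_q)\equiv\pm(q+1)\pmod p .
\]
A \emph{level} is a squarefree product $Q$ of nice primes. The \emph{density} of a set of levels is the limit of its proportion among the levels $Q\le X$.

Consider the weight two newforms $g$ on $\Gamma_0(NQ)$, with coefficients in $\overline\Q_p$, whose residual representation is $\bar\rho$. There is always at least one \cite{DT}. Let $\T_Q\subset\prod_g\overline\Q_p$ be the $\Z_p$-algebra generated by the elements $(a_\ell(g))_g$, for primes $\ell\nmid NpQ$. Its rank is the number of these newforms, and its isomorphism class records their $p$-adic coefficient fields and the congruences between them. By the work of Wiles and Taylor--Wiles, $\T_Q$ can be presented with as many equations as unknowns. One can therefore ask whether these equations behave like random ones.

\paragraph{Main results of this paper: random rings and level raising} We prove that they do. Throughout, a \emph{ring} is a complete Noetherian local ring with residue field $\F_p$.

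\begin{theorem}\label{thm:hecke}
Let $p$ and $\bar\rho$ be as above.
\begin{itemize}
\item[(A)] Let $A$ be a reduced complete intersection ring, finite and flat over $\Z_p$. The levels $Q$ with $\T_Q\cong A$ have density
\begin{equation}\label{eqn:mass}
\mu_0(A)=\frac{\eta}{|\Aut A|\cdot|\Omega_{A/\Z_p}|}.
\end{equation}
These densities sum to $1$.
\item[(B)] Fix distinct nice primes $\ell_1,\dots,\ell_k$. As $Q$ runs over the levels prime to them, the sequence $\T_Q,\T_{Q\ell_1},\dots,\T_{Q\ell_1\cdots\ell_k}$ converges in distribution to $k$ steps of a stationary reversible Markov chain, which depends only on $p$.
\end{itemize}
\end{theorem}

\begin{remark}
It follows that the number of newforms of level $NQ$ lifting $\bar\rho$ is $1$, $2$ or $3$ with densities $\eta$, $\eta/(p-1)$ and $\eta/(p^2-p)$; see \S\ref{sec:comments}. For $p=7$ these are about $83.7\%$, $13.9\%$ and $2.0\%$.
\end{remark}

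Here is the chain. Let $f_1,f_2,\dots$ be power series in $x_1,x_2,\dots$ with independent coefficients, the constant terms Haar random in $p\Z_p$ and the others Haar random in $\Z_p$. The \emph{corners} of this system are the rings
\[
H_{n,n+u}=\Z_p[[x_1,\dots,x_n]]\big/\big(f_i(x_1,\dots,x_n,0,0,\dots):1\le i\le n+u\big).
\]

\begin{theorem}\label{thm:haar}
Let $u\ge0$. The isomorphism classes of the rings $H_{n,n+u}$ form a Markov chain, generated by an operator $\Delta_u$. They converge in total variation to a probability measure $\mu_u$, for which $\Delta_u$ is reversible. The measure $\mu_0$ is given by (\ref{eqn:mass}). For $u>0$, the measure $\mu_u$ is supported on finite rings and is given by (\ref{eqn:massu}).
\end{theorem}

Theorem \ref{thm:hecke} comes from a statement about deformation rings. Our standing assumptions for it are:
\begin{itemize}
\item $p\ge7$, and $F$ is a number field with $[F(\zeta_p):F]=p-1$.
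\item The image of $\bar\rho:G_F\to GL_2(\F_p)$ contains $SL_2(\F_p)$, and $\delta:G_F\to\Z_p^\times$ lifts $\det\bar\rho$.
\item $S$ is a finite set of primes, containing those above $p$ and those where $\bar\rho$ or $\delta$ ramifies.
\end{itemize}
A prime $q\notin S$, of norm $|q|$, is now called nice if $|q|\not\equiv\pm1\pmod p$ and the eigenvalues of $\bar\rho(\mathrm{Frob}_q)$ have ratio $|q|$. Levels are ordered by norm. At each $v\in S$ fix a \emph{smooth} local condition, that is, a conjugation-stable quotient of the ring of lifts with determinant $\delta$, isomorphic to a power series ring over $\Z_p$ in $d_v$ variables. Let $R_Q$ be the universal ring for deformations with determinant $\delta$ that satisfy these conditions, are Steinberg at $Q$ (see \S\ref{sec:deformations}), and are unramified elsewhere. Put $W=\mathrm{ad}^0\bar\rho$ and
\[
h=\sum_{v\mid\infty}\dim W^{G_v},\qquad u=h-\sum_{v\in S}(d_v-3).
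\]

\begin{theorem}\label{thm:main}
Under these assumptions, suppose that $u\ge0$, and fix distinct nice primes $\ell_1,\dots,\ell_k$, with $k\ge 0$. As $Q$ runs over the levels prime to them, $R_Q,R_{Q\ell_1},\dots,R_{Q\ell_1\cdots\ell_k}$ converges in distribution to $k$ steps of the chain $\Delta_u$, started from $\mu_u$.
\end{theorem}

If $F$ has a complex place, the outcome is quite different from the one over $\Q$.

\begin{corollary}
Let $F$ have a complex place, and let $p\ge7$ be unramified in $F$. Let $\bar\rho$ be the $p$-torsion of a semistable elliptic curve over $F$ with good reduction above $p$, and suppose that $\bar\rho$ is surjective. For a set of levels $Q$ of density one, $\bar\rho$ has no lift to characteristic zero with cyclotomic determinant that is flat above $p$, Steinberg at $Q$, and minimally ramified elsewhere.
\end{corollary}

\subsection{Approach}

For Theorem \ref{thm:haar} we follow \cite{Lvov}. We work with presentations up to stable equivalence, and deduce both the Markov property and reversibility from the invariance of Haar measure.

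The arithmetic theorems need a different argument, since the equations of $R_Q$ have no such invariance. To first order, these equations form a matrix whose rows and columns are indexed by the primes of $Q$. Its diagonal entries involve the Frobenius of a prime in an extension ramified at that same prime, and the Chebotarev theorem does not control them. The higher order terms present the same problem.

We avoid it by counting surjections from $R_Q$ to a finite ring $A$, by induction on $|A|$. Let $B$ be a quotient of $A$ by an ideal of order $p$. The induction hypothesis shows that a typical deformation to $B$ is \emph{unramified} at a positive proportion of the primes of $Q$. Once the other primes are fixed, these are free to vary. Lifting to $A$ is then a linear problem with a large matrix, whose off-diagonal entries we can show to be random. The diagonal does not affect the main term of the count.

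\subsection{Outline}

Theorem \ref{thm:haar} is proved in \S\ref{sec:classes} and \S\ref{sec:chain}. In \S\ref{sec:deformations} we state our count of deformations, Theorem \ref{thm:moments}, and in \S\ref{sec:deduction} we deduce the main results from it. In \S\ref{sec:boxes} we reduce Theorem \ref{thm:moments} to an algebraic lemma, proved in \S\ref{sec:selmer} and \S\ref{sec:lifting}, and an analytic lemma, proved in \S\ref{sec:cheb}. We end with some comments in \S\ref{sec:comments}.

\subsection{Previous work}

Nice primes were introduced by Ramakrishna \cite{Ram}, who chose them so that the deformation ring becomes $\Z_p$. Khare \cite{Khare} compared the rings $R_Q$ with Hecke algebras. Khare and Ramakrishna \cite{KR}, building on Lundell's thesis, showed that a prescribed totally ramified discrete valuation ring is a deformation ring at a suitable auxiliary level. These are existence results for specially chosen levels. On the statistical side, there are experiments on Hecke algebras and level raising in \cite{MW} and \cite[\S8]{BGKK}, and results on unobstructedness in \cite{RW}. We know of no earlier theorem giving the distribution of a Hecke algebra or of a deformation ring in a family of levels.

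Markov chains for \emph{ranks}, in which a step adds a ramified prime, occur in \cite{Gerth,SD,KMR}. Sawin and Wood \cite{SW} solved the moment problem for random rings, and Lemma \ref{lem:moments} is a direct form of their inclusion--exclusion. Classes ramified at one prime, and the reciprocity law between them, are used in \cite{KLR}, where the problem of the diagonal also appears. We also borrow bilinear cancellation from \cite{HB}, the use of boxes of primes from \cite{Smith}, and the idea of counting by successive lifts from \cite{KP}. Lemma \ref{lem:cheb} is a Chebotarev theorem in families, in the spirit of \cite{LS}; its proof uses Linnik's method of applying the large sieve to products of primes.

\section{The equivalence classes}\label{sec:classes}

Write $P_n=\Z_p[[x_1,\dots,x_n]]$. The maximal ideal of a ring $R$ is $\m_R$, or just $\m$. The \emph{cotangent space} of $R$ is $\m/(p,\m^2)$, and its dimension is $d(R)$. A \emph{system of excess} $u\ge0$ is a tuple $f$ of $n+u$ elements of $\m_{P_n}$, for some $n$.

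\begin{definition}
$\CC_u$ is the set of isomorphism classes of rings $P_n/(f)$ with $f$ of excess $u$. The subset $\CC_0^\circ\subset\CC_0$ consists of the reduced rings that are finite and flat over $\Z_p$. For $u>0$, the subset $\CC_u^\circ\subset\CC_u$ consists of the finite rings.
\end{definition}

An equation with non-zero image in the cotangent space can be used to eliminate a variable. So each $R\in\CC_u$ is presented by a system of excess $u$ in $d(R)$ variables.

\begin{lemma}\label{lem:equiv}
Any two surjections $P_n\to R$ differ by an automorphism of $P_n$. Two systems of excess $u$ present isomorphic rings if and only if they are related by the following operations and their inverses:
\begin{itemize}
\item applying an automorphism of $P_n$;
\item multiplying $f$ by an element of $GL_{n+u}(P_n)$;
\item adding a new variable $z$ together with the equation $z$.
\end{itemize}
\end{lemma}

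\begin{proof}
Given surjections $\pi,\pi'$, choose an automorphism of the cotangent space of $P_n$ that intertwines the induced maps. Since $\pi$ maps $(p,\m^2)$ onto $(p,\m_R^2)$, we can lift it to $x_i\mapsto x_i'$ with $\pi(x_i')=\pi'(x_i)$. This is an automorphism of $P_n$.

For the second statement, use the third operation to equalize the numbers of variables, and the first to equalize the ideals. Over a local ring, two generating tuples of the same length of a module differ by an invertible matrix.
\end{proof}

\begin{lemma}\label{lem:determined}
Let $A\in\CC_u^\circ$. For all large $j$, any $R\in\CC_u$ with $R/\m^j\cong A/\m^j$ is isomorphic to $A$. In particular, $\CC_u^\circ$ is countable.
\end{lemma}

\begin{proof}
For $u>0$, take $\m_A^{j-1}=0$ and apply Nakayama's lemma. For $u=0$, write $A=P_d/(f)$ and $R=P_d/(g)$ with $d=d(A)$. By the argument of Lemma \ref{lem:equiv}, we may assume $g\equiv f \bmod \m^j$.

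Let $x\in A^d$ be the image of the variables, and $J$ the Jacobian matrix of $f$ at $x$. As $A[1/p]$ is \'etale over $\Q_p$, some $p^eJ^{-1}$ has entries in $A$. Take $j$ with $\m_A^{j-1}\subset p^{2e+2}A$. Taylor expansion gives
\[
g(x+p^{e+1}y)=p^{e+1}Jy+p^{2e+2}\Phi(y),
\]
where $\Phi:A^d\to A^d$ is $1$-Lipschitz for the $p$-adic norm. The contraction $y\mapsto-p^{e+1}J^{-1}\Phi(y)$ has a fixed point. This gives a map $R\to A$ that is surjective modulo $p$, and hence surjective. Moreover $\m^{j-1}\subset(f,p)$, so $(g,p)=(f,p)$ by Nakayama's lemma. Thus $R$ is generated as a $\Z_p$-module by $\operatorname{rank}A$ elements, and the map is an isomorphism.
\end{proof}

\section{A Markov chain on $\CC_u$; the proof of Theorem \ref{thm:haar}}\label{sec:chain}

Given the system $f$ in $n$ variables, the next corner is obtained by the random operation
\begin{equation}\label{eqn:border}
f\longmapsto(f+tf',\,g).
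\end{equation}
Here $t$ is a new variable, and $f'\in P_n[[t]]^{n+u}$ and $g\in\m_{P_n[[t]]}$ are independent and Haar random.

\begin{lemma}
The operation (\ref{eqn:border}) descends to a random operator $\Delta_u$ on $\CC_u$. Hence $H_{n,n+u}$ is a Markov chain.
\end{lemma}

\begin{proof}
The first two operations of Lemma \ref{lem:equiv} preserve the Haar measures of $f'$ and $g$. For the third, applying (\ref{eqn:border}) to $(f,z)$ gives a system $(f+tf',\,z+tf'_0,\,g)$. Condition on $f_0'$. Dividing by $z+tf_0'$ defines a retraction $\pi:P_n[[z,t]]\to P_n[[t]]$, and leaves the system $(f+t\pi(f'),\pi(g))$. A surjection of compact groups preserves Haar measure, so this has the law of (\ref{eqn:border}).
\end{proof}

\paragraph{Positive recurrence} A Haar random element of $\m$ almost surely avoids any given non-maximal prime ideal, since such an ideal has infinite index. So $p,f_1,\dots,f_n$ is almost surely a regular sequence in $P_n$. Then $P_n$ is finite free over $\Z_p[[f_1,\dots,f_n]]$, and its discriminant is a non-zero power series, as we are in characteristic zero. Hence $P_n/(f-c)$ is reduced for almost every $c\in(p\Z_p)^n$. By translation invariance, $H_{n,n}\in\CC_0^\circ$ almost surely.

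We therefore have a chain on a countable set, started at $H_{0,0}=\Z_p$. Now $H_{n,n}\cong\Z_p$ exactly when the linear part of $f$ is invertible modulo $p$, and the probability of this tends to $\eta>0$. So $\Z_p$ is a positive recurrent aperiodic state, and $H_{n,n}$ converges in total variation to a probability measure $\mu_0$.

For $u>0$, the ring $H_{n,n+u}$ is the quotient of $H_{n,n}$ by $u$ Haar random elements of $\m$. It is almost surely finite, and it also converges in total variation, to a measure $\mu_u$.

\paragraph{Reversibility} Let $f_1,\dots,f_{n+u},g,g'$ be independent and Haar random in $\m_{P_{n+1}}$. The pair
\[
\big(P_{n+1}/(f,g'),\ P_{n+1}/(f,g)\big)
\]
has a symmetric law. With probability $1-p^{-n-1}$, some automorphism carries $g'$ to $x_{n+1}$. Conditionally on any such $g'$, the pair has the law of $(H_{n,n+u},H_{n+1,n+1+u})$. Letting $n\to\infty$ shows that $\Delta_u$ is reversible for $\mu_u$.

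\paragraph{Explicit form of $\mu_u$} Let $B$ be a finite ring with $\m_B^j=0$. There are $(1+o(1))|\m_B|^n$ surjections $\pi:P_n\to B$. The isomorphisms $H_{n,n+u}/\m^j\to B$ correspond to those $\pi$ for which $f$ lies in $\ker\pi$ and generates $\ker\pi/\m^j$. If this module needs exactly $n+e$ generators, with $e\le u$, it follows that
\begin{equation}\label{eqn:trunc}
\lim_{n\to\infty}\prob(H_{n,n+u}/\m^j\cong B)=\frac{1}{|\Aut B|\,|\m_B|^u}\prod_{i>u-e}(1-p^{-i}).
\end{equation}
For $u>0$ and $A\in\CC_u^\circ$, let $n+e(A)$ be the minimal number of generators of the kernel of a surjection $P_n\to A$. By Lemma \ref{lem:equiv}, $e(A)$ depends only on $A$. Taking $j$ large gives
\begin{equation}\label{eqn:massu}
\mu_u(A)=\frac{1}{|\Aut A|\,|\m_A|^u}\prod_{i>u-e(A)}(1-p^{-i}).
\end{equation}

Now let $A=P_n/I\in\CC_0^\circ$ and $B=A/\m^j$, with $j$ large. We have $\m^{j-1}\subset(I,p)$, and $I\cap(p)=pI$ by flatness. Hence $I\cap\m^j\subset\m I$, so $e=0$. By Lemma \ref{lem:determined} and (\ref{eqn:trunc}), $\mu_0(A)=\eta/|\Aut B|$.

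To find $|\Aut B|$, write $A=P_d/(f)$, and view $f$ as a $p$-adic analytic map to $A^d$ from the compact open set of tuples in $\m_A^d$ that generate $A$. Its zeros correspond to the automorphisms of $A$. At each zero, the derivative has cokernel of order $|\Omega_{A/\Z_p}|$. By change of variables, for large $j$ the preimage of $(\m_A^j)^d$ consists of $|\Aut A|\,|\Omega_{A/\Z_p}|$ cosets of $(\m_A^j)^d$. These cosets correspond to the automorphisms of $B$. This proves (\ref{eqn:mass}) for the limit of $H_{n,n}$, and completes the proof of Theorem \ref{thm:haar}.

\section{Deformations of level $Q$}\label{sec:deformations}

We now adopt the standing assumptions. We identify a level with its set of primes, and write $\QQ(X)$ for the set of levels of norm at most $X$. Let $\chi$ be the $p$-adic cyclotomic character, $\omega$ its reduction, and $K$ the field cut out by $\bar\rho$ and $\omega$.

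An element $\sigma\in G_F$ is \emph{nice} if $\omega(\sigma)\ne\pm1$ and $\bar\rho(\sigma)$ has eigenvalues $\alpha,\omega(\sigma)\alpha$. Taking the trace shows that $\alpha\in\F_p$, so $\sigma|_K$ has order dividing $p-1$. Nice elements exist: take $g$ with $\omega(g)=2$, put $d=\det\bar\rho(g)$, and multiply $g^2$ by an element of the commutator subgroup so that its image is $\mathrm{diag}(2d,d/2)$. So nice primes have a density $\kappa>0$. We write $\sigma_q\in G_q$ for an arithmetic Frobenius element.

All lifts of $\bar\rho$, local or global, have determinant $\delta$. For a finite ring $A$, let $\Gamma(A)$ be the kernel of $SL_2(A)\to SL_2(\F_p)$; it has order $|\m_A|^3$. A \emph{deformation} is a $\Gamma(A)$-conjugacy class of lifts. Put
\[
D(\rho,\sigma)=\chi(\sigma)\,(\tr\rho(\sigma))^2-(1+\chi(\sigma))^2\,\delta(\sigma).
\]
For nice $\sigma$, this lies in $\m_A$.

\begin{definition}
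A lift $\rho$ is \emph{Steinberg} at a nice prime $q$ if $D(\rho,\sigma_q)=0$. It has \emph{level} $Q$ if it is unramified outside $S\cup Q$ and Steinberg at each $q\in Q$. It is \emph{full} if it is not conjugate to a lift with values in a proper subring, that is, if the map from the universal deformation ring to $A$ is surjective.
\end{definition}

Note that a Steinberg lift is allowed to be unramified. The next lemma is standard; compare \cite{Ram}.

\begin{lemma}\label{lem:local}
Let $q$ be nice, and let $\tau$ generate tame inertia at $q$. In a suitable basis, and for a fixed $\alpha\in\Z_p^\times$, the lifts of $\bar\rho|_{G_q}$ to $A$ are the $\Gamma(A)$-conjugates of
\[
\sigma_q\mapsto\alpha\begin{pmatrix}|q|(1+a)&0\\0&(1+a)^{-1}\end{pmatrix},\qquad
\tau\mapsto\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad a,b\in\m_A,\quad ab=0.
\]
The lift is Steinberg if and only if $a=0$. For proper ideals $J,J'$ with $JJ'=0$, the number of lifts with $a\in J$ and $b\in J'$ is $|\m_A|^2|J||J'|$.
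\end{lemma}

\begin{proof}
Inertia maps to a $p$-group, so lifts are tame. Diagonalize $\rho(\sigma_q)$ by Hensel's lemma. By induction on $|A|$, we have $\rho(\tau)=\left(\begin{smallmatrix}1&b\\0&1\end{smallmatrix}\right)+Z$, where $\m_AZ=0$ and $Z_{12}=0$. The relation $\sigma_q\tau\sigma_q^{-1}=\tau^{|q|}$ gives $Z=0$, because $|q|^2\not\equiv1$, and then reads $ab=0$. A direct computation shows that $D(\rho,\sigma_q)$ is a unit times $a$. Finally, the conjugating element is unique up to the diagonal subgroup of $\Gamma(A)$, which has order $|\m_A|$, fixes $a$, and scales $b$ by units.
\end{proof}

\begin{theorem}\label{thm:moments}
There are subsets $\QQ'(X)\subset\QQ(X)$, of relative size tending to $1$, with the following property. Let $A$ be a finite ring, and for $v\in S$ let $\mathcal D_v$ be a $\Gamma(A)$-stable set of lifts of $\bar\rho|_{G_v}$ to $A$. Consider the number of full deformations to $A$ of level $Q$ whose restrictions lie in the $\mathcal D_v$. Its average over $Q\in\QQ'(X)$ tends to
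\[
|\m_A|^{-h}\prod_{v\in S}\frac{|\mathcal D_v|}{|\m_A|^3}.
\]
\end{theorem}

\section{Deduction of Theorems \ref{thm:hecke} and \ref{thm:main} from Theorem \ref{thm:moments}}\label{sec:deduction}

A \emph{monomial} is a function of a tuple of rings $(R_0,\dots,R_k)$ of the form $\prod_l|\Hom(R_l,A_l)|$, with the $A_l$ finite. A \emph{polynomial} is a finite linear combination of monomials. Taking fiber products over $\F_p$ shows that polynomials are closed under multiplication. M\"obius inversion over subrings shows that $|\Sur(R_l,A)|$ is a polynomial. Write
\[
\mathbf H_n=(H_{n+l,n+l+u})_{0\le l\le k},\qquad \mathbf R_Q=(R_{Q\ell_1\cdots\ell_l})_{0\le l\le k}.
\]
We use Theorem \ref{thm:moments} with $S\cup\{\ell_1,\dots,\ell_k\}$ in place of $S$, and take $Q$ uniformly random in $\QQ'(X)$.

\begin{lemma}\label{lem:match}
For every polynomial $\Phi$, the expectations $\E\,\Phi(\mathbf H_n)$ and $\E\,\Phi(\mathbf R_Q)$ converge to the same limit $M(\Phi)$.
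\end{lemma}

\begin{proof}
Let $\Phi$ be the monomial attached to $A_0,\dots,A_k$, and let $A_*$ be the fiber product of these rings over $\F_p$. For a subring $A\subset A_*$ and $1\le i\le k$, let $J_i$ be the ideal of elements of $A$ that vanish in $A_l$ for all $l\ge i$. Let $J_i'$ be the ideal of those that vanish in $A_l$ for all $l<i$. Then $J_iJ_i'=0$. We claim that both limits equal
\[
\sum_{A\subset A_*}|\m_A|^{-u}\prod_{i=1}^k\frac{|J_i||J_i'|}{|\m_A|}.
\]

The number $\Phi(\mathbf H_n)$ counts subrings $A$ together with surjections $P_{n+k}\to A$ that send $x_{n+i}$ into $J_i'$, kill $f_1,\dots,f_{n+u}$, and send $f_{n+u+i}$ into $J_i$. The first condition leaves $(1+o(1))|\m_A|^n\prod|J_i'|$ surjections. Each satisfies the other two with probability $|\m_A|^{-n-u}\prod(|J_i|/|\m_A|)$.

The number $\Phi(\mathbf R_Q)$ counts subrings $A$ together with full deformations to $A$ of level $Q$ that satisfy the smooth conditions at the original set $S$, and have $a\in J_i$ and $b\in J'_i$ at $\ell_i$. A smooth condition has $|\m_A|^{d_v}$ points. The claim now follows from Theorem \ref{thm:moments} and Lemma \ref{lem:local}.
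\end{proof}

\begin{lemma}\label{lem:moments}
Suppose that a sequence of random tuples $(R_0,\dots,R_k)$ satisfies $\E\,\Phi\to M(\Phi)$ for all polynomials. Then for any $j$ and any finite rings $B_l$, the probability that $R_l/\m^j\cong B_l$ for all $l$ converges, to a limit determined by $M$.
\end{lemma}

\begin{proof}
Fix $B$ with $\m_B^j=0$. For a surjection $\pi:R/\m^j\to B$, let $\nu(\pi)=\dim(\ker\pi/\m\ker\pi)$. Using Gaussian binomial coefficients in base $p$, put
\[
s_t(R)=\sum_\pi\gauss{\nu(\pi)}{t}.
\]
This counts quotients $A$ of $R/\m^j$ together with a surjection $A\to B$ whose kernel has order $p^t$ and is killed by $\m_A$. So $s_t$ is a polynomial. For $\nu,t\ge1$ we have
\[
\sum_{i<t}(-1)^ip^{\binom i2}\gauss{\nu}{i}=(-1)^{t-1}p^{\binom t2}\gauss{\nu-1}{t-1},
\]
while for $\nu=0$ the left side is $1$. Therefore
\begin{equation}\label{eqn:bonf}
\Big|\,|\Aut B|\cdot1_{R/\m^j\cong B}-\sum_{i<t}(-1)^ip^{\binom i2}s_i(R)\Big|\le p^{\binom t2}s_t(R).
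\end{equation}

There are at most $|B|^{d(R)}$ maps $\pi$, and Lemma \ref{lem:equiv} gives $\nu(\pi)\le d(R)+c$, with $c$ depending only on $B$. Let $d$ be the largest cotangent dimension in the tuple. A fixed monomial $\Phi$ is at most $C^d$. For $\mathbf H_n$, the cotangent spaces are cokernels of uniform matrices over $\F_p$, and a union bound over subspaces gives $\prob(d\ge s)\le4(k+1)p^{-s(s+u)}$. Since $\gauss{\nu}{t}\le4p^{t(\nu-t)}$, for large $t$ we get
\[
M\big(s_t(R_l)\,\Phi\big)\le\sum_{s\ge t-c}p^{\,t(s+c-t)-s^2+O(s)}=p^{-t^2+O(t)}.
\]

Let $1_l$ be the indicator of $R_l/\m^j\cong B_l$. We show by induction on $l$ that for every monomial $\Phi$, the expectation $\E[1_0\cdots1_{l-1}\Phi]$ has a limit determined by $M$. To pass from $l$ to $l+1$, replace $1_l$ by the polynomial given by (\ref{eqn:bonf}). In the limit, the error is at most $p^{\binom t2}M(s_t(R_l)\Phi)$, which tends to $0$ as $t\to\infty$. The case $l=k+1$, $\Phi=1$ is the lemma.
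\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}} By Lemma \ref{lem:local}, the Steinberg condition is smooth with $3$ variables. We recall the standard presentation theorem (see \cite{Bockle}): a deformation ring defined by smooth local conditions is a quotient of $P_d$ by at most $d^*$ equations, where $d$ and $d^*$ are the dimensions of the Selmer and dual Selmer groups. Here $d^*-d=u$, by (\ref{eqn:wiles}) below. So all the rings $R_Q$ lie in $\CC_u$.

By Lemmas \ref{lem:match} and \ref{lem:moments}, $\mathbf R_Q$ and $\mathbf H_n$ have the same limiting distribution modulo each $\m^j$. By Lemma \ref{lem:determined}, they take each value in $(\CC_u^\circ)^{k+1}$ with the same limiting probability. By Theorem \ref{thm:haar}, these probabilities are those of the stationary chain, and sum to $1$. Replacing $\QQ'(X)$ by $\QQ(X)$ does not change them. \qed

\paragraph{Proof of the corollary} With determinant $\chi$, the flat condition at a prime $v\mid p$ unramified in $F$ is smooth with $d_v=3+[F_v:\Q_p]$. The minimally ramified condition at $v\nmid p$ is smooth with $d_v=3$. See \cite[\S2.4.1, \S2.4.4]{CHT}. If $F$ has signature $(r_1,r_2)$, then $h=r_1+3r_2$, and so $u=r_2$. When $r_2>0$, the ring $R_Q$ is thus finite for a set of levels of density one. \qed

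\paragraph{Proof of Theorem \ref{thm:hecke}} Take the same local conditions over $\Q$, so that $u=0$. It suffices to show that $R_Q\cong\T_Q$. This is well known, and we recall the argument.

The representation $\bar\rho$ is modular \cite{KW}. Let $R^Q$ be the deformation ring obtained by dropping the Steinberg conditions. By \cite[Lemma 3.26, Theorem 3.42]{DDT}, $R^Q$ is reduced, finite and flat over $\Z_p$, and generated by traces of Frobenius elements. Its $\overline\Q_p$-points are the weight two newforms lifting $\bar\rho$, with trivial character and level dividing $NQ^2$.

The quotient $R_Q$ is finite over $\Z_p$ and lies in $\CC_0$, so it is flat. It is then reduced, since $R_Q[1/p]$ is a quotient of a product of fields. At a $\overline\Q_p$-point of $R^Q$ and a prime $q\in Q$, exactly one of the parameters $a,b$ of Lemma \ref{lem:local} vanishes, because $a=b=0$ would give $a_q=\pm(q+1)$, contradicting the Weil bound. So the point is Steinberg at $q$ exactly when its conductor is divisible by $q$, and in that case it is divisible only once. The level of a newform is the conductor of its Galois representation. Hence the points of $R_Q$ are the newforms of level $NQ$, and $R_Q\cong\T_Q$. \qed

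\section{Boxes of levels}\label{sec:boxes}

It remains to prove Theorem \ref{thm:moments}. Let $W^*=W\otimes\omega$ be the Tate dual of $W$. Both are absolutely irreducible under $SL_2(\F_p)$, and they are not isomorphic as $G_F$-modules, since $\omega\ne1$. The subgroup $SL_2(\F_p)\subset\Gal(K/F)$ has index prime to $p$, and $H^1(SL_2(\F_p),W)=0$ for $p\ge7$ \cite[Lemma 2.48]{DDT}. Hence:
\begin{equation}\label{eqn:restrict}
\text{a non-zero class in $H^1(G_F,W)$ or $H^1(G_F,W^*)$ restricts to a surjection on $G_K$.}
\end{equation}

Adding a non-nice prime $v$ to $S$, and taking $\mathcal D_v$ to be the $|\m_A|^3$ unramified lifts, changes neither side of Theorem \ref{thm:moments}. By (\ref{eqn:restrict}), each non-zero class is locally non-zero at infinitely many primes that split completely in $K$, and these are not nice. So we may assume:
\begin{equation}\label{eqn:sha}
\text{a class with values in $W$ or $W^*$ that is unramified outside $S$ and trivial on $S$ is zero.}
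\end{equation}

Fix lifts $\rho_v$ to $A$, for $v\in S$. A \emph{framed deformation} is a $\Gamma(A)$-orbit of tuples $(\rho,(g_v)_{v\in S})$, where $\rho$ is a full lift, $g_v\in\Gamma(A)$, and $\rho|_{G_v}=g_v\rho_vg_v^{-1}$. Let $M_Q(A)$ be the number of those of level $Q$. The sum of $M_Q(A)$ over $(\rho_v)\in\prod\mathcal D_v$ is $|\Gamma(A)|^{|S|}$ times the count in Theorem \ref{thm:moments}, because $\Gamma(A)$ acts freely on global lifts. So we must show that $M_Q(A)$ has average $|\m_A|^{-h}$ in the limit.

\begin{definition}
A \emph{box} consists of a level $T_0$ with $s$ primes, and finite sets $\Pi_1,\dots,\Pi_r$ of nice primes, disjoint from each other and from $T_0$. Choose $q_i\in\Pi_i$ independently and uniformly, and put $Q=T_0\cup\{q_1,\dots,q_r\}$. We also conjugate each pair $(G_{q_i},\sigma_{q_i})$ by an independent Haar random element of $G_F$, and regard this choice as part of the random variable $q_i$.
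\end{definition}

\begin{definition}
An \emph{$n$-field} is a Galois extension $L/F$ containing $K$, such that $[L:K]$ is a power of $p$ and is at most $n$. A box is \emph{$n$-regular} if the following hold for each $i$, with $\varepsilon=n^{-(r+s+1)}$.
\begin{itemize}
\item $|\Pi_i|\ge1/\varepsilon$.
\item Let $L$ be an $n$-field unramified outside $S$, $T_0$, and at most two primes from each $\Pi_j$ with $j\ne i$. Then the law of $\sigma_{q_i}$ in $\Gal(L/F)$ is within $\varepsilon$, in total variation, of the uniform law on nice elements.
\end{itemize}
\end{definition}

Deleting some of the $\Pi_i$ preserves $n$-regularity.

\begin{lemma}\label{lem:box}
Given $A$ and $(\rho_v)$, there are $n$, $C$ and $0<\gamma<1$ such that on every $n$-regular box
\[
\big|\,\E\,M_Q(A)-|\m_A|^{-h}\big|\le C^{s+1}\gamma^r.
\]
\end{lemma}

\begin{lemma}\label{lem:cover}
Fix $n$, and put $\LL=\log\log X$. There is a subset of $\QQ(X)$, of relative size $1-o(1)$, that is a disjoint union of $n$-regular boxes with $s\le\sqrt\LL$ and $r\ge\kappa\LL/2$.
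\end{lemma}

\paragraph{Deduction of Theorem \ref{thm:moments}} Let $\QQ'(X)$ be the set in Lemma \ref{lem:cover}, with $n$ tending to infinity sufficiently slowly with $X$. For each fixed $A$, Lemma \ref{lem:box} applies to all its boxes once $X$ is large, and $C^{s+1}\gamma^r\to0$ uniformly. \qed

\section{The Selmer matrix}\label{sec:selmer}

Let $\iota\in A$ be killed by $\m_A$, and let $z$ be a cocycle with values in $W$. For nice $\sigma$,
\begin{equation}\label{eqn:linear}
D\big((1+\iota z)\rho,\sigma\big)=D(\rho,\sigma)+\iota\,\lambda_\sigma(z(\sigma)),\qquad
\lambda_\sigma(w)=2\,\omega(\sigma)\tr\bar\rho(\sigma)\,\tr\big(w\bar\rho(\sigma)\big).
\end{equation}
The spaces $W/(\sigma-1)W$ and $W^*/(\sigma-1)W^*$ are lines, and $\lambda_\sigma$ identifies the first with $\F_p$. Choose an identification $\lambda^*_\sigma$ of the second with $\F_p$, depending only on $\sigma|_K$.

\begin{lemma}\label{lem:uniform}
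Let $\sigma$ be a Haar random nice element of $G_F$. Let $z\in H^1(G_F,W)$ and $y\in H^1(G_F,W^*)$.
\begin{itemize}
\item[(A)] If $(z,y)\ne(0,0)$, then $\lambda_\sigma(z(\sigma))+\lambda^*_\sigma(y(\sigma))$ is uniform in $\F_p$.
\item[(B)] If $\rho$ is a full lift to $A$, then $D(\rho,\sigma)$ is uniform in $\m_A$.
\item[(C)] If moreover $y\ne0$, then $\big(D(\rho,\sigma),\lambda^*_\sigma(y(\sigma))\big)$ is uniform in $\m_A\times\F_p$.
\end{itemize}
\end{lemma}

\begin{proof}
The law of $\sigma$ is invariant under left multiplication by $G_K$. Part (A) follows from (\ref{eqn:restrict}); if both classes are non-zero, then $G_K$ maps onto $W\oplus W^*$, since $W\not\cong W^*$.

For (B), we first show that the closed commutator subgroup $G'$ of $G_F$ maps onto $SL_2(A)$; compare \cite{Boston}. It maps onto $SL_2(\F_p)$. Since the Lie algebra $W$ is perfect, taking commutators reduces us to the case $\m_A^2=0$. Then $\rho(G')\cap\Gamma(A)=W\otimes U$ for a subspace $U\subset\m_A$. If $U$ is proper, we can pass to a quotient $A=\Z/p^2$ or $A=\F_p[\epsilon]$ in which $\rho(G')\cong SL_2(\F_p)$. The first is impossible, as every lift of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ has order $p^2$. In the second, the class defining $\rho$ vanishes on $G'$, since $H^1(SL_2(\F_p),W)=0$. As $W^{G'}=0$, the class is zero, contradicting fullness.

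So if $\iota\ne0$ lies in $\m_A$ and is killed by $\m_A$, every element of $1+\iota W$ is the image of an element of $G'\cap G_K$. By (\ref{eqn:linear}), the law of $D(\rho,\sigma)$ is invariant under translation by $\iota$. Induction on $|A|$ gives (B).

For (C), let $L$ be the field cut out by $\rho$ and by $\chi:G_F\to A^\times$. The group $\Gal(L/K)$ has a $G_F$-stable filtration whose factors are $W$ or trivial, so it has no equivariant quotient $W^*$. Hence $y(G_L)=W^*$. Multiplying $\sigma$ by $G_L$ does not change $D(\rho,\sigma)$, and (C) follows.
\end{proof}

\paragraph{Selmer groups} Let $q$ be nice. By local duality, $H^1(G_q,W)$ and $H^1(G_q,W^*)$ are two-dimensional and dual under a pairing $\langle\,,\rangle_q$, and their unramified lines annihilate each other. Put $\lambda_q(z)=\lambda_{\sigma_q}(z(\sigma_q))$, and define $\lambda_q^*$ in the same way. Both functionals are non-zero on the unramified lines.

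For local subspaces $L_v\subset H^1(G_v,W)$, almost all unramified, the Greenberg--Wiles formula \cite[Theorem 8.7.9]{NSW} for the Selmer and dual Selmer groups reads
\begin{equation}\label{eqn:wiles}
\frac{|\mathrm{Sel}|}{|\mathrm{Sel}^*|}=p^{-h}\prod_{v\nmid\infty}\frac{|L_v|}{|W^{G_v}|}.
\end{equation}
For a level $T$, let $V_T$ be the Selmer group with $L_v=0$ on $S$, with $L_q=\ker\lambda_q$ on $T$, and unramified elsewhere. Let $V_T^*$ be its dual Selmer group. Put $w=\prod_{v\in S}|W^{G_v}|$ and
\[
Z_T=|V_T^*|=p^hw\,|V_T|.
\]

By (\ref{eqn:sha}), and (\ref{eqn:wiles}) for $W$ and its analogue for $W^*$, there are classes $e_q\in H^1(G_F,W)$ and $e_q^*\in H^1(G_F,W^*)$ that are ramified at $q$ and unramified outside $S\cup\{q\}$. Fix such classes, and scale them so that $\langle e_q,y\rangle_q=\lambda_q^*(y)$ and $\langle z,e_q^*\rangle_q=\lambda_q(z)$ for all unramified local classes $y,z$. For $q\ne q'$, global reciprocity gives
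\begin{equation}\label{eqn:recip}
\lambda_q(e_{q'})+\lambda^*_{q'}(e_q^*)+\sum_{v\in S}\langle e_{q'},e_q^*\rangle_v=0.
\end{equation}
The matrix mentioned in the introduction is $(\lambda_{q_j}(e_{q_i}))_{i,j}$. Fix a non-trivial character $\psi$ of $\F_p$.

\begin{lemma}\label{lem:bilinear}
On an $n$-regular box with $n\ge p^6$, let $q=q_i$ and $q'=q_j$ with $i\ne j$. Let $c,c'\in\F_p$ with $c\ne0$. For all functions $\phi,\phi'$ bounded by $1$,
\[
\E\Big[\phi(q)\,\phi'(q')\,\psi\big(c\,\lambda_{q'}(e_q)+c'\lambda_q(e_{q'})\big)\Big]=O(\sqrt\varepsilon).
\]
\end{lemma}

\begin{proof}
Substitute (\ref{eqn:recip}), and split according to the restriction of $e_q^*$ to $S$, which takes $O(1)$ values. The sum over $S$ can then be absorbed into $\phi'$. By Cauchy--Schwarz, the squared modulus of each piece is at most
\[
\E_{q,\tilde q}\,\Big|\E_{q'}\,\psi\big(c\,\lambda_{q'}(e_q-e_{\tilde q})-c'\lambda^*_{q'}(e_q^*-e_{\tilde q}^*)\big)\Big|,
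\]
where $\tilde q$ is an independent copy of $q$. The two primes coincide with probability at most $\varepsilon$. Otherwise $e_q\ne e_{\tilde q}$, and the inner expectation is $O(\varepsilon)$, by Lemma \ref{lem:uniform}(A) and regularity.
\end{proof}

From now on, an error is \emph{negligible} if it is $O(C^{r+s}\sqrt\varepsilon)$, with constants independent of the box and of $n$. If $n$ is large enough, such an error is $O(2^{-r})$. Let $Z_*$ be the maximum of $Z_T$ over the $2^r$ levels $T$ with $T_0\subset T\subset Q$.

\begin{lemma}\label{lem:drift}
Given $l\ge1$ and $\theta>1$, there are $n$ and $C$ such that $\E\,Z_*^l\le C^{s+1}\theta^r$ on every $n$-regular box.
\end{lemma}

\begin{proof}
Changing one local condition gives $Z_{T\cup\{q\}}\le pZ_T$, so $Z_T=O(p^{|T|})$. Suppose that some class in $V_T$ is non-zero at $q$. By reciprocity, each $y\in V^*_{T\cup\{q\}}$ annihilates the unramified line at $q$. It also annihilates $\ker\lambda_q$, so it vanishes at $q$. Thus $V^*_{T\cup\{q\}}$ is the kernel of $\lambda_q^*$ on $V_T^*$.

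It follows that $Z_{T\cup\{q\}}=Z_T/p$, unless $\lambda_q$ vanishes on $V_T$ or $\lambda_q^*$ vanishes on $V_T^*$. Let $q$ be a new prime of the box. By Lemma \ref{lem:uniform}(A) and orthogonality of characters, the exception has probability at most $(p^hw+1)/Z_T+O(\varepsilon)$. So for each integer $t\ge1$, up to a negligible error,
\[
\E\,Z_{T\cup\{q\}}^t\le p^{-t}\,\E\,Z_T^t+p^t(p^hw+1)\,\E\,Z_T^{t-1}.
\]
Induction on $t$ gives $\E\,Z_T^t\le C_tp^{st}$ for each of the $2^r$ choices of $T$, if $n$ is large in terms of $t$. Hence $\E\,Z_*^l\le(2^rC_tp^{st})^{l/t}$ for $t\ge l$. Take $t$ with $2^{l/t}\le\theta$.
\end{proof}

\section{The proof of Lemma \ref{lem:box}}\label{sec:lifting}

We use induction on $|A|$, starting from $M_Q(\F_p)=1$. Let $\iota\in\m_A$ be non-zero and killed by $\m_A$. Put $B=A/(\iota)$ and $\beta=1/|\m_B|$, so that $1/|\m_A|=\beta/p$. Over $B$ we use the reductions of the $\rho_v$. Each application of regularity below concerns the field cut out by one lift to $A$ or $B$, the character $\chi:G_F\to A^\times$, and at most one cohomology class. These are $n$-fields once $n$ is large in terms of $A$.

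Let $(\rho_B,(g_v))$ represent a framed deformation over $B$. Lift each $g_v$ to $\Gamma(A)$, and put $\rho_v'=g_v\rho_vg_v^{-1}$. Consider the full lifts $\rho$ of $\rho_B$ to $A$, up to conjugation by $1+\iota W$, such that each $\rho|_{G_v}$ is $(1+\iota W)$-conjugate to $\rho_v'$. Since $W^{G_F}=0$, each of them gives exactly $w$ framed deformations over $A$ above the given one, and all arise in this way. Two such lifts of level $Q$ differ by an element of $V_Q$. Applying this along a chain of quotients gives
\begin{equation}\label{eqn:apriori}
M_Q(B)\le Z_Q^{\,l}\le C^{r+s+1},\qquad\text{where }|\m_B|=p^l.
\end{equation}
In particular, negligible errors remain negligible when summed over framed deformations and over subsets of $\{1,\dots,r\}$.

\subsection{Most deformations are unramified at many primes}

For a framed deformation $x$ over $B$ of level $Q$, let $m(x)$ be the number of $i$ such that $x$ is unramified at $q_i$. Let $\gamma_B$ be the constant of Lemma \ref{lem:box} for $B$, and put
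\[
\zeta=\frac{1-\gamma_B}2,\qquad \Theta=\sum_x(1-\zeta)^{m(x)}.
\]

\begin{lemma}\label{lem:many}
There are $C$ and $\gamma_1<1$ such that $\E\,\Theta\le C^{s+1}\gamma_1^r$, for $n$ large.
\end{lemma}

\begin{proof}
For $U\subset\{1,\dots,r\}$, let $Q^U$ be $Q$ with the primes $q_i$, $i\in U$, removed. The $x$ that are unramified at these primes are the framed deformations of level $Q^U$ with $D(\rho_B,\sigma_{q_i})=0$ for all $i\in U$. By Lemma \ref{lem:uniform}(B), their expected number is $\beta^{|U|}\E\,M_{Q^U}(B)$, up to a negligible error. Expanding $(1-\zeta)^{m(x)}$ and using the induction hypothesis, we find, up to a negligible error,
\[
\E\,\Theta=\sum_U(-\zeta\beta)^{|U|}\,\E\,M_{Q^U}(B)=|\m_B|^{-h}(1-\zeta\beta)^r+O\big(C^{s+1}(\gamma_B+\zeta\beta)^r\big).
\]
Both $1-\zeta\beta$ and $\gamma_B+\zeta\beta$ are less than $1$.
\end{proof}

\subsection{Lifting one deformation}

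Choose $m$ of the indices, and relabel them $1,\dots,m$. Condition on the other primes, and let $T$ be the level they form together with $T_0$. Fix a framed deformation $x=(\rho_B,(g_v))$ of level $T$. Let $\mathcal G$ be the event that $x$ has level $Q$, that is, $D(\rho_B,\sigma_{q_j})=0$ for all $j\le m$. Up to a negligible error, $\prob(\mathcal G)=\beta^m$. Let $N_x$ be the number of framed deformations over $A$ of level $Q$ above $x$. It vanishes outside $\mathcal G$.

\begin{lemma}\label{lem:lift}
Up to a negligible error,
\[
\E\,N_x=\prob(\mathcal G)\Big(p^{-h}+O\big((m+1)p^{-m}Z_T\big)\Big).
\]
\end{lemma}

\paragraph{Deduction of Lemma \ref{lem:box} from Lemma \ref{lem:lift}} Sum over all choices of the $m$ indices, and over the $x$ that are ramified at every prime of $T\setminus T_0$. Each framed deformation over $B$ of level $Q$ occurs once, with $m=m(x)$. Since $(m+1)p^{-m}\le2^{-m}\le(1-\zeta)^m$, we obtain, up to a negligible error,
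\[
\E\,M_Q(A)=p^{-h}\,\E\,M_Q(B)+O\big(\E[Z_*\Theta]\big).
\]
By (\ref{eqn:apriori}), $\Theta\le Z_*^l$. So by Cauchy--Schwarz and Lemmas \ref{lem:many} and \ref{lem:drift},
\[
\E[Z_*\Theta]\le(\E\,\Theta)^{1/2}\big(\E\,Z_*^{l+2}\big)^{1/2}\le C^{s+1}(\gamma_1\theta)^{r/2}.
\]
Choose $\theta>1$ with $\gamma_1\theta<1$, and then $n$ large. As $p^{-h}|\m_B|^{-h}=|\m_A|^{-h}$, the induction is complete. \qed

\begin{proof}[Proof of Lemma \ref{lem:lift}]
We omit negligible errors, and write $\mathcal E=(m+1)(\beta/p)^mZ_T$.

\emph{Step 1: a linear problem.} The representation $\rho_B$ lifts to $A$ locally on $S$, by the $\rho_v'$, and locally on $T$, by Lemma \ref{lem:local}. By (\ref{eqn:sha}) and Poitou--Tate duality, a locally trivial class in $H^2(G_{F,S\cup T},W)$ is zero. So $\rho_B$ has a lift $\rho_0$ to $A$ that is unramified outside $S\cup T$. Up to conjugation by $1+\iota W$, its lifts unramified outside $S\cup Q$ are the $\rho_z=(1+\iota z)\rho_0$, where $z$ has the unique expression
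\[
z=z_0+\sum_{i=1}^mc_ie_{q_i},\qquad z_0\in H^1(G_{F,S\cup T},W),\quad c\in\F_p^m.
\]
There are $O(p^{r+s})$ pairs $(z_0,c)$.

The conditions on $S\cup T$ say that $z$ has a prescribed image in the finite group
\[
\mathcal H=\bigoplus_{v\in S}H^1(G_v,W)\oplus\F_p^T,
\]
under restriction on $S$ and the maps $\lambda_q$ on $T$. Let $\ZZ$ be the set of pairs satisfying them. Let $\ZZ'\subset\ZZ$ be the subset on which $c$ has at least two non-zero coordinates. On $\mathcal G$, write $D(\rho_0,\sigma_{q_j})=\iota\,o(q_j)$. By (\ref{eqn:linear}), the condition at $q_j$ is
\begin{equation}\label{eqn:system}
o(q_j)+\lambda_{q_j}(z_0)+\sum_{i=1}^mc_i\,\lambda_{q_j}(e_{q_i})=0.
\end{equation}
So on $\mathcal G$, the number $N_x$ is $w$ times the number of pairs in $\ZZ$ for which $\rho_z$ is full and (\ref{eqn:system}) holds for all $j$.

\emph{Step 2: the size of $\ZZ$.} Let $Y\subset V_T^*$ be the subgroup of classes that vanish at $q_1,\dots,q_m$. It is the dual Selmer group of the kernel of the map to $\mathcal H$. By (\ref{eqn:wiles}), $w|\ZZ|$ is either $0$ or $p^{m-h}|Y|$. If $Y=0$, the map to $\mathcal H$ is surjective, by Poitou--Tate duality. So in all cases
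\[
\big|\,w|\ZZ|-p^{m-h}\big|\le p^{m-h}(|Y|-1).
\]
By Lemma \ref{lem:uniform}(C), $\E[1_{\mathcal G}(|Y|-1)]=(Z_T-1)(\beta/p)^m$.

For each $c$, at most $|V_T|$ values of $z_0$ give a pair in $\ZZ$. Hence $w|\ZZ\setminus\ZZ'|\le p(m+1)Z_T$. Together these estimates give
\begin{equation}\label{eqn:sizeZ}
p^{-m}\,\E\big[1_{\mathcal G}\,w|\ZZ'|\big]=p^{-h}\beta^m+O(\mathcal E).
\end{equation}

\emph{Step 3: pairs outside $\ZZ'$.} Fix $c$ with at most one non-zero coordinate, and condition on the corresponding prime, if there is one. This determines the pairs $(z_0,c)\in\ZZ$, of which there are at most $|V_T|$, and their lifts $\rho_z$. By Lemma \ref{lem:uniform}(B) for $A$, a full one is Steinberg at all the remaining $q_j$ with probability at most $(\beta/p)^{m-1}$. So these pairs contribute $O(\mathcal E)$ to $\E\,N_x$.

\emph{Step 4: pairs in $\ZZ'$.} Here $\rho_z$ is always full. Indeed, a proper subring of $A$ that surjects onto $B$ maps isomorphically to $B$. So a lift of $\rho_B$ that is not full has the same kernel as $\rho_B$, and is unramified at $q_1,\dots,q_m$.

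Fix $(z_0,c)$, where $c$ has at least two non-zero coordinates. Write the indicator of the system (\ref{eqn:system}) as the average, over $d\in\F_p^m$, of $\psi$ applied to the sum over $j$ of $d_j$ times the left side. Multiply by the indicators of $\mathcal G$ and of $(z_0,c)\in\ZZ$, and take expectations.

Suppose that $d\ne0$. Choose $j$ with $d_j\ne0$, and then $i\ne j$ with $c_i\ne0$. Condition on all the primes except $q_i$ and $q_j$. The indicator of $\mathcal G$ is a product of functions of one prime. Expanding in the characters of $\mathcal H$, the indicator of $(z_0,c)\in\ZZ$ is an average of such products, with factors of modulus $1$. Every term of the phase depends on at most one of $q_i,q_j$, \emph{including the diagonal terms}, except for
\[
d_jc_i\,\lambda_{q_j}(e_{q_i})+d_ic_j\,\lambda_{q_i}(e_{q_j}).
\]
By Lemma \ref{lem:bilinear}, the expectation is $O(\sqrt\varepsilon)$.

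So the terms with $d\ne0$ are negligible in total. The terms with $d=0$ contribute the left side of (\ref{eqn:sizeZ}) to $\E\,N_x$. With Step 3, this gives $\E\,N_x=p^{-h}\beta^m+O(\mathcal E)$.
\end{proof}

\section{The proof of Lemma \ref{lem:cover}}\label{sec:cheb}

Fix $n$ and $A_0>0$, and let $X$ be large. Implied constants may depend on $n$, $A_0$, $K$ and $S$. Recall that $\LL=\log\log X$. The \emph{grid} is the set of numbers
\[
Y=\exp(\LL^{10})\,\big(1+(\log X)^{-2}\big)^j\le X,\qquad j\ge0.
\]
It has $O(\log^3X)$ elements. Call an $n$-field \emph{small} if, outside $S$, it is ramified at no more than $4\LL$ primes, all of norm at most $X$.

\begin{lemma}\label{lem:cheb}
There is a set $\mathcal B$ of primes of $F$, containing none of norm at most $\exp(\LL^2)$, and at most $U^{1/2}$ of norm at most $U$ for every $U$, with the following property. Let $L$ be a small $n$-field unramified at $\mathcal B$, and let $\mathcal K$ be a nice conjugacy class in $\Gal(L/F)$. For $Y$ in the grid, the number of primes of norm at most $Y$ with Frobenius class $\mathcal K$ is
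\[
\frac{|\mathcal K|}{[L:F]}\Li(Y)+O\big(Y(\log X)^{-A_0}\big).
\]
\end{lemma}

\paragraph{Deduction of Lemma \ref{lem:cover} from Lemma \ref{lem:cheb}} Take $A_0=2\log n+4$. Write $\#Q$ for the number of primes of $Q$. For each fixed $z>0$, Wirsing's theorem \cite{Wirsing} and the Chebotarev theorem for $K$ give
\[
\sum_{Q\in\QQ(X)}z^{\#Q}\sim C_z\,X(\log X)^{z\kappa-1},\qquad C_z>0.
\]
Taking $z$ near $1$ shows that $\#Q=(\kappa+o(1))\LL$ for almost all $Q$. Taking $z=1$ shows that the proportion of $Q$ divisible by an ideal $\mathfrak d$ is $O(\log X/|\mathfrak d|)$, and is $O(1/|\mathfrak d|)$ if $|\mathfrak d|\le\sqrt X$. Call the half-open intervals $(Y,Y']$ between consecutive grid points \emph{cells}. Almost all $Q$ have the following further properties.
\begin{itemize}
\item $|Q|\le X(1+(\log X)^{-2})^{-2\LL}$, since the right side is $(1-o(1))X$.
\item At most $\sqrt\LL$ primes of $Q$ have norm at most $\exp(\LL^{10})$, since the average number is $O(\log\LL)$.
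\item No prime of $Q$ lies in $\mathcal B$, since $\log X\sum_{q\in\mathcal B}1/|q|\to0$.
\item No two primes of $Q$ have norms in the same cell. Indeed, $\sum1/|q|$ over one cell is $O((\log X)^{-2})$, so the proportion of exceptions is $O(\LL/\log X)$.
\end{itemize}
Given such a $Q$, let $T_0$ consist of its primes of norm at most $\exp(\LL^{10})$. For each other prime of $Q$, let $\Pi_i$ be the set of nice primes outside $\mathcal B$ with norm in the same cell. This box contains $Q$ and lies in $\QQ(X)$, and two such boxes are equal or disjoint. It has $s\le\sqrt\LL$, $r\ge\kappa\LL/2$ and $r+s\le2\LL$.

The fields in the definition of regularity are small and unramified at $\mathcal B$. On a cell $(Y,Y']$, the main term in Lemma \ref{lem:cheb} is $\gg Y(\log X)^{-3}$, and $\mathcal B$ removes $O(\sqrt Y)$ primes. So the total variation distance is $O((\log X)^{3-A_0})$. This is less than $n^{-2\LL-1}$ for large $X$, and so is $1/|\Pi_i|$. Hence the box is $n$-regular. \qed

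\begin{proof}[Proof of Lemma \ref{lem:cheb}]
Let $E\subset K$ be the fixed field of a nice element; there are finitely many choices. Consider the non-trivial irreducible characters $\xi$ of $G_E$ that factor through $\Gal(L/E)$ for some small $n$-field $L$. Their degrees are bounded. For a prime $\mathfrak p$ of $E$, put $\xi(\mathfrak p)=\xi(\mathrm{Frob}_{\mathfrak p})$, except that $\xi(\mathfrak p)=0$ if $\xi$ ramifies at $\mathfrak p$ or if $|\mathfrak p|$ is below a large constant. Extend this completely multiplicatively to ideals.

The \emph{height} of $\xi$ is the largest norm of a prime of $F$ lying below a prime where $\xi$ ramifies, or $1$ if there is none. For $U\ge\exp(\LL^2)$, two characters of height at most $U$ cut out a field of bounded degree and of discriminant $U^{O(\LL)}$. Call $\xi$ \emph{exceptional at} a grid point $Y$ if
\[
\Big|\sum_{|\mathfrak p|\le Y}\xi(\mathfrak p)\Big|\ge Y(\log X)^{-A_0}.
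\]

\emph{Step 1: characters of height at most $\exp(\LL^2)$ are not exceptional.} Such a character cuts out a field $L'$ with $\log d_{L'}=O(\LL^3)$. For fields of bounded degree, the theorem of Lagarias and Odlyzko \cite{LO} gives the Chebotarev asymptotic with error $O(Y^{\beta_0}+Ye^{-c\sqrt{\log Y}})$ when $\log Y\gg(\log d_{L'})^2$. Here $\beta_0$ is a possible exceptional real zero of $\zeta_{L'}$.

By Stark \cite[Lemma 8]{Stark}, a real zero within $(4[L':\Q]!\log d_{L'})^{-1}$ of $1$ is a zero of the zeta function of a quadratic subfield. Quadratic subfields of $L$ lie in the fixed field $K$, as $[L:K]$ is odd. So $1-\beta_0\gg\LL^{-3}$. Since $\log Y\ge\LL^{10}$, the error is $O(Ye^{-c\LL^5})$.

\emph{Step 2: near-orthogonality.} The Galois group over $E$ of a compositum of $n$-fields is an extension of a cyclic group of order dividing $p-1$ by a $p$-group. It is therefore supersolvable, and its irreducible representations are induced from one-dimensional ones. So for $\xi\ne\xi'$, the function $L(s,\xi\otimes\bar\xi')$ is a product of boundedly many entire Hecke $L$-functions.

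The series $\sum\xi(\mathfrak a)\overline{\xi'(\mathfrak a)}|\mathfrak a|^{-s}$ is $L(s,\xi\otimes\bar\xi')$ times an Euler product. For $\Re s\ge3/4$, the factors of this product are holomorphic; $O(\LL)$ of them are $O(1)$, and the others are $1+O(|\mathfrak p|^{-3/2})$. Let both heights be at most $U$, where $\exp(\LL^2)\le U\le X$. Mellin inversion and the convexity bound on $\Re s=3/4$ give, for $N\ge3$,
\begin{equation}\label{eqn:orth}
\sum_{\mathfrak a}\xi(\mathfrak a)\overline{\xi'(\mathfrak a)}\,e^{-|\mathfrak a|/N}\ll N^{3/4}U^{C_1\LL}.
\end{equation}
For $\xi=\xi'$, the sum is $\ll N(\log N)^{O(1)}$, by comparison with a power of $\zeta_E(1+1/\log N)$.

\emph{Step 3: there are few exceptional characters.} Let $\xi_1,\dots,\xi_M$ be distinct, of height at most $U$, and exceptional at $Y$. Put
\[
k=\big\lceil16\,C_1\LL\log U/\log Y\big\rceil\le\log X,\qquad N=Y^k.
\]
We have $\big(\sum_{|\mathfrak p|\le Y}\xi_i(\mathfrak p)\big)^k=\sum_{|\mathfrak a|\le N}b_{\mathfrak a}\xi_i(\mathfrak a)$, where the $b_{\mathfrak a}$ do not depend on $i$ and $\sum b_{\mathfrak a}^2\le k!\,N$. For suitable $c_i$ of modulus $1$,
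\[
MN(\log X)^{-A_0k}\le\sum_{|\mathfrak a|\le N}b_{\mathfrak a}\sum_ic_i\,\xi_i(\mathfrak a).
\]
Apply Cauchy--Schwarz in $\mathfrak a$, insert the weight $e^{1-|\mathfrak a|/N}$, and use Step 2. This gives
\[
M\le(\log X)^{O(k)}\big(1+MN^{-1/4}U^{C_1\LL}\big).
\]
Here $U^{C_1\LL}\le N^{1/16}$ by the choice of $k$, and $(\log X)^{O(k)}\le N^{1/16}$ because $\log Y\ge\LL^{10}$. Hence
\[
M\le(\log X)^{O(k)}=\exp\big(O(\LL+\LL^{-8}\log U)\big)\le U^{1/4}.
\]
Summing over $E$ and $Y$, at most $U^{1/2}$ characters of height at most $U$ are exceptional somewhere. For each exceptional character, put into $\mathcal B$ one prime of $F$ that realizes its height. By Step 1 and this bound, $\mathcal B$ is as sparse as required.

\emph{Step 4: conclusion.} Let $L$ and $\mathcal K$ be as in the lemma. Take $\sigma\in\mathcal K$, and let $E$ be the fixed field of $\sigma|_K$. As $L$ is unramified at $\mathcal B$, no non-trivial irreducible character of $\Gal(L/E)$ is exceptional. The indicator of $\mathcal K$ is a multiple of the function induced from the indicator of the class of $\sigma$ in $\Gal(L/E)$. So it is a combination, with bounded coefficients, of the characters induced from the irreducible characters $\xi$ of $\Gal(L/E)$. Comparing means, the trivial $\xi$ has coefficient $|\mathcal K|/[L:F]$.

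The sum of the character induced from $\xi$, over the primes of $F$ of norm at most $Y$, is $\sum_{|\mathfrak p|\le Y}\xi(\mathfrak p)+O(\sqrt Y)$. The prime ideal theorem for $E$ gives the main term, and the non-trivial $\xi$ give the error term.
\end{proof}

\section{Other comments}\label{sec:comments}

\paragraph{Relation with the chain of \cite{Lvov}} The cotangent space of $H_{n,n+u}$ is the cokernel of the matrix of linear terms of $f$ modulo $p$. So passing to cotangent spaces carries $\Delta_u$ to Lvov's chain over $\F_p$. The cotangent space of $R_Q$ is dual to an adjoint Selmer group. Theorem \ref{thm:main} thus contains the statement that, in the limit, the ranks of these Selmer groups follow the corank chain of a uniform random matrix.

\paragraph{The number of newforms} The probability that $d(H_{n,n})=1$ tends to $\eta p/(p-1)^2$, the limiting probability of corank one. On this event, eliminating $n-1$ variables leaves $\Z_p[[x]]/(f)$, with $f$ Haar random in $(p,x^2)$. This ring has rank $m\ge2$ with probability $(1-1/p)p^{2-m}$. A ring in $\CC_0^\circ$ with $d\ge2$ has rank at least $4$. This gives the densities in the remark after Theorem \ref{thm:hecke}.

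\begin{remark}
We have not treated level-raising primes $q\equiv\pm1\pmod p$, for which Lemma \ref{lem:local} fails, or residue fields other than $\F_p$. The hypothesis $W\not\cong W^*$ is also used in an essential way: without it, (\ref{eqn:recip}) would relate the Selmer matrix to its own transpose.
\end{remark}

\end{document}
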